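# Implicit Khatri-Rao Sampling without Exponential Dependence on the Tensor Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit sampling selects a row of a Khatri-Rao product by drawing one index from each factor matrix independently. For $N$ factors with $R$ columns, its known guarantees require about $R^N$ rows, and this has been regarded as the price of independence. This work shows that the exponential dependence disappears once the factors share a short random label. For every Khatri-Rao product, of any order, we construct $\tilde O(R^2/\eta^2)$ product distributions whose maximum dominates the leverage scores up to a factor $eR^2$. The only exceptions are rows that together carry at most an $\eta$ fraction of the squared norm of any vector in the column space. We also determine, up to a logarithm, how many product distributions an order-independent bound requires: $O(R\log R)$ suffice at constant $\eta$, whereas fewer than $R$ force a sample size exponential in $N$. The resulting method, Khatri-Rao mixture sampling (KRMS), gives an unbiased $(1+\epsilon)$ relative error solution of Khatri-Rao product regression. It draws $\tilde O(R^4/\epsilon^3)$ rows implicitly and reads the response at $\tilde O(R/\epsilon)$ of them. The same bounds hold for each factor matrix update in CP decomposition.

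## 1 Introduction

The CP decomposition approximates a tensor by a sum of $R$ rank-one terms, and is usually computed by alternating least squares (ALS) (Kolda & Bader, 2009). Each ALS step is a regression whose design matrix is a Khatri-Rao product $\mathbf X=\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(N)}$. This matrix has $R$ columns and exponentially many rows, so large problems are solved on a sample of the rows.

There are two established ways of drawing the sample. *Implicit* sampling (Cheng et al., 2016; Larsen & Kolda, 2022) keeps one probability table per factor and draws the $N$ indices of a row independently. A row costs $N$ table lookups, but the guarantee needs about $R^N/\epsilon$ rows. *Exact* leverage score sampling (Bharadwaj et al., 2023) needs about $R/\epsilon$ rows, but draws each index conditionally on all earlier ones.

The starting point of this work is Khatri-Rao volume sampling (KRVS) (Anonymous), an implicit method designed to give an unbiased solution. Its stated sample size is again of order $R^N/\epsilon$, which its authors describe, citing an example of Malik (2022), as the best that implicit sampling can achieve.

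That conclusion is correct for one table per factor. We show that it fails when each factor holds $M$ tables, a shared label $j\in\{1,\ldots,M\}$ says which to use, and the indices are then drawn independently as before. The contributions are the following.

1. **An order-independent bound on leverage scores** (Theorem 1). There are $M=\tilde O(R^2/\eta^2)$ product distributions, computable in time linear in $N$, such that the leverage score of row $x=(x_1,\ldots,x_N)$ satisfies
$$\ell(x)\le eR^2\max_{j\le M}\ \prod_{n=1}^N q_j^{(n)}(x_n)$$
outside a set of rows of spectral weight at most $\eta$. The bound of Cheng et al. (2016) has $M=1$, no exceptional rows, and $R^N$ in place of $eR^2$.

2. **The threshold for the number of tables** (Theorems 2 and 10). At constant $\eta$, $O(R\log R)$ tables give a bound independent of $N$, and $O(R^{1+\gamma})$ tables give a bound polynomial in $R$ for every fixed $\gamma>0$. With $M<R$ tables, every estimator needs at least $\frac12(R/M)^N$ rows in the worst case.

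3. **Unbiased regression by implicit sampling** (Theorem 7). One fixed set of tables serves every response vector. With $\tilde O(R^4/\epsilon^3)$ draws, KRMS returns an unbiased solution with $(1+\epsilon)$ relative error.

4. **CP decomposition** (Theorem 9). The same sample size suffices for an ALS update, whatever the order and dimensions of the tensor.

These results concern what independent sampling of the modes can achieve. The constants are large, and no speed-up over exact leverage score sampling on a single processor is claimed.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 constructs the tables and analyzes the regression estimator. Section 5 treats CP decomposition, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Background

**Notations:** Write $\langle N\rangle=\{1,\ldots,N\}$. The symbols $\odot$, $\diamond$ and $\dagger$ denote the Khatri-Rao product, the Hadamard product and the pseudo-inverse. Logarithms are natural, and $\log_+v=\max(\log v,0)$. The notation $\tilde O$ hides logarithms of $R$ and of the accuracy parameters, never of $N$ or the mode sizes.

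Throughout, $\mathbf X=\odot_{n=1}^N\mathbf A^{(n)}\ne0$ with $\mathbf A^{(n)}\in\mathbb R^{I_n\times R}$ and $I=\max_nI_n$. No assumption on rank or conditioning is made. For $S\subseteq\langle N\rangle$, put
$$\mathbf X_S=\odot_{n\in S}\mathbf A^{(n)},\qquad \mathbf G_S=\mathbf X_S^{\mathrm T}\mathbf X_S=\diamond_{n\in S}(\mathbf A^{(n)})^{\mathrm T}\mathbf A^{(n)}.$$
The row of $\mathbf X_S$ indexed by $x_S=(x_n)_{n\in S}$ is $\mathbf a(x_S)=\diamond_{n\in S}\mathbf A^{(n)}_{(x_n,:)}$. The matrix $\mathbf X_\emptyset$ is a single row of ones. Marginals and conditionals of a distribution $\nu$ are written $\nu(x_S)$ and $\nu(x_S\mid x_T)$.

**Definition 1 (Leverage scores).** The leverage scores and the leverage distribution of $\mathbf X_S$ are
$$\ell_S(x_S)=\mathbf a(x_S)\mathbf G_S^\dagger\mathbf a(x_S)^{\mathrm T}=\max_{0\ne f\in\operatorname{range}(\mathbf X_S)}\frac{f(x_S)^2}{\|f\|_2^2},\qquad \pi_S=\frac{\ell_S}{\operatorname{rank}(\mathbf X_S)}.$$
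Write $\ell=\ell_{\langle N\rangle}$. Note that $\ell_S\le R\pi_S$, and that $\pi_S(x_S)>0$ whenever row $x$ of $\mathbf X$ is nonzero.

**Definition 2 (Cover).** A *product distribution* has the form $q(x)=\prod_nq^{(n)}(x_n)$. Product distributions $q_1,\ldots,q_M$ form a *$(\Lambda,\eta)$-cover* of $\mathbf X$ if the set $\mathcal E=\{x:\ell(x)>\Lambda\max_jq_j(x)\}$ satisfies
$$\sum_{x\in\mathcal E}f(x)^2\le\eta\|f\|_2^2\quad\text{for every }f\in\operatorname{range}(\mathbf X).\tag{1}$$

A cover must account for almost all of the leverage of $\mathbf X$. A small sample of rows, viewed as a list of point masses, is in general not a cover.

Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. We use their chain rules and non-negativity properties (Cover & Thomas, 2006), and two further facts.

**Fact 1.** If $V>0$ and $\mathbb EV\le c$, then $\mathbb E\log_+V\le\log(1+c)$, by Jensen's inequality.

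**Fact 2 (Matrix Chernoff bound; Tropp, 2012).** Let $\mathbf H$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$, and let $\mu=\lambda_{\min}(\mathbb E\mathbf H)$. Then $\Pr[\lambda_{\min}(\mathbf H)\le\mu/2]\le re^{-\mu/(8b)}$.

### 2.1 Review of CP decomposition

Let $\mathcal T$ be a tensor of order $N$ with mode-$n$ matricization $\mathbf T_{(n)}$. ALS cycles through the modes and replaces $\mathbf A^{(n)}$ by a minimizer of
$$\|\mathbf A_{\ne n}\mathbf A^{\mathrm T}-\mathbf T_{(n)}^{\mathrm T}\|_F^2\tag{2}$$
over $\mathbf A\in\mathbb R^{I_n\times R}$. Here $\mathbf A_{\ne n}$ is the Khatri-Rao product of the other $N-1$ factors. Each row of the response is a fiber of $\mathcal T$.

### 2.2 Fast Khatri-Rao product regression

For a response matrix $\mathbf Y$, let $\mathbf W^*=\mathbf X^\dagger\mathbf Y$. As in KRVS, the aim is an estimate $\hat{\mathbf W}$ with
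$$(a)\ \ \|\mathbf X\hat{\mathbf W}-\mathbf Y\|_F^2\le(1+\epsilon)\|\mathbf X\mathbf W^*-\mathbf Y\|_F^2,\qquad(b)\ \ \mathbb E\hat{\mathbf W}=\mathbf W^*,\tag{3}$$
where (a) is to hold with probability at least $1-\delta$.

## 3 Related Works

**Implicit sampling:** Cheng et al. (2016) bounded the leverage scores of a Khatri-Rao product by the products of the factors' leverage scores. Larsen & Kolda (2022) developed this bound into a practical ALS method, and Malik (2022) showed that its exponential sample size is attained. KRVS combines the same proposals with the rescaled volume sampling of Dereziński et al. (2022). All of these methods draw their Khatri-Rao leverage proposals from a single product distribution.

**Sequential and sketching methods:** Malik (2022), Woodruff & Zandieh (2022) and Bharadwaj et al. (2023) remove the exponential dependence by conditioning each index on its predecessors. Oblivious Khatri-Rao sketches treat the modes independently and have nearly optimal dimension at each fixed order (Beretta & Musco, 2026), but they take linear combinations of the whole response.

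**Mixtures of product distributions:** Conditioning on a few random coordinates makes the others nearly pairwise independent on average (Raghavendra & Tan, 2012). Eldan & Gross (2018) and Austin (2020) decompose measures of low complexity, or of small dual total correlation, into parts close to products in transportation distance. Such conclusions do not bound ratios of probabilities, which is what importance sampling needs. Nor does low rank imply small dual total correlation: the square of the rank-two function $1+\prod_nx_n$ on $\{\pm1\}^N$ defines a distribution for which it equals $(N-1)\log2$.

**Ideas used in the proofs:** Lemma 3 is a form of the online-to-batch conversion (Barron, 1987; Cesa-Bianchi et al., 2004). Lemma 6 is a random covering argument in the spirit of Wyner (1975). The couplings use conditionally independent copies, as in Zhang & Yeung (1998), and Theorem 2 uses the concavity of average entropy (Han, 1978). Correcting a least-squares pilot with a fresh sample is the standard control variate device; see Migliorati & Nobile (2022).

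**Baselines comparison with this work:** Table 1 compares the number of rows drawn. To our knowledge, no bound polynomial in $R$ and independent of $N$ was known for sampling from fixed tables, one mode independently of another.

| Approach | Indices of a row | Rows drawn | Guarantees in (3) |
|---|---|---|---|
| Larsen & Kolda (2022) | independent | $\tilde O(R^N/\epsilon)$ | (a) |
| KRVS, as stated by its authors | independent proposals | $\tilde O(R^N/\epsilon)$ | (a), (b) |
| Bharadwaj et al. (2023) | sequentially conditioned | $\tilde O(R/\epsilon)$ | (a) |
| KRMS (**this work**) | independent given a label | $\tilde O(R^4/\epsilon^3)$ | (a), (b) |

Table 1: Regression with $N$ factors and $R$ columns, at constant failure probability.

## 4 Khatri-Rao Mixture Sampling (KRMS)

### 4.1 Review of Khatri-Rao leverage scores

Let $f\in\operatorname{range}(\mathbf X)$. Fixing the indices outside $S$ leaves a vector in $\operatorname{range}(\mathbf X_S)$, so Definition 1 gives
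$$f(x)^2\le\ell_S(x_S)\sum_{y_S}f(y_S,x_{S^c})^2.\tag{4}$$
Applying (4) to each block of a partition $D_1,\ldots,D_k$ of the modes gives the bound of Cheng et al. (2016):
$$\ell(x)\le\prod_{c=1}^k\ell_{D_c}(x_{D_c})\le R^k\prod_{c=1}^k\pi_{D_c}(x_{D_c}).\tag{5}$$
The marginals of $\pi_S$ have a closed form, as used by Malik (2022) and Bharadwaj et al. (2023). For $T\subseteq S$, summing Definition 1 over $x_{S\setminus T}$ gives
$$\pi_S(x_T)=\frac{\mathbf a(x_T)\,(\mathbf G_S^\dagger\diamond\mathbf G_{S\setminus T})\,\mathbf a(x_T)^{\mathrm T}}{\operatorname{rank}(\mathbf X_S)}.\tag{6}$$

### 4.2 Our Contribution

#### 4.2.1 Constructing the tables

The usual implicit sampler applies (5) with $N$ singleton blocks and pays a factor $R$ for each. Algorithm 1 applies it with only $k$ random blocks. The dependence inside the blocks is captured by a *seed*, which is a partial row on which every table is conditioned.

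**Algorithm 1: One product distribution**

**Data:** Factors $\mathbf A^{(n)}$, and a number of colors $k$, where $k=2$ or $k$ is a multiple of $3$.

1. Independently give each mode $n$ a uniform color in $\langle k\rangle$ and a uniform time $t_n\in[0,1]$. Draw an independent uniform $s\in[0,1]$. Call these choices the *layout* $\omega$.
2. Let $D_c$ be the set of modes of color $c$. For $b\in\{1,2,3\}$, let $P_b$ be the union of the $D_c$ with $c\equiv b\pmod 3$. For $b\in\{1,2\}$, let $C_b=\{n\in D_b:t_n<s\}$.
3. Draw a seed $z=(z_1,z_2)$, with $z_b$ indexed by $C_b$, from
$$\sigma_\omega=\begin{cases}\pi_{C_1}\otimes\pi_{C_2},&k=2,\\ \pi_{C_1\cup C_2},&k\ge3.\end{cases}$$
4. For each mode $n$, let $b=2$ if $n\in P_1$ and $b=1$ otherwise, so that $n\notin D_b$. Set
$$q^{(n)}(x_n)=\pi_{D_b\cup\{n\}}(x_n\mid x_{C_b}=z_b).$$
Use the uniform table if the conditioning event has probability zero.

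**Result:** $q_{\omega,z}=\prod_nq^{(n)}$.

For the rest of this section, fix $\eta,\delta\in(0,1)$ and put
$$\rho=2R/\eta,\qquad L=\log(e\rho).$$
The next two theorems are the main results. The first keeps the loss $\Lambda$ small, and the second keeps the number of tables small.

**Theorem 1 (Order-independent cover).** With probability at least $1-\delta$, the outputs of
$$M=\lceil512\,\rho^2L^3\log(\rho/\delta)\rceil$$
independent runs of Algorithm 1 with $k=2$ form an $(eR^2,\eta)$-cover of $\mathbf X$.

**Theorem 2 (Nearly linear number of tables).** Let $m\ge1$ be an integer. With probability at least $1-\delta$, the outputs of
$$M=\lceil322\,(e\rho)^{1+12/m}\log(\rho/\delta)\rceil$$
independent runs of Algorithm 1 with $k=3m$ form an $\big((e\rho)^{12(m+1)},\eta\big)$-cover of $\mathbf X$.

In particular, $m=\lceil12L\rceil$ gives $M=O(\rho\log(\rho/\delta))$ and $\Lambda=e^{O(L^2)}$.

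The idea of both proofs is as follows. A row $x$ receives enough probability when the seed is copied from $x$ itself. That particular seed is far too rare to be drawn. We therefore replace it by a conditionally independent copy, which predicts $x$ equally well on average but carries only $O(\log\rho)$ information about $x$.

**Lemma 3 (A row is a good seed for itself).** Let row $x$ of $\mathbf X$ be nonzero, and let $q_{\omega,x}$ be the output for the seed $(x_{C_1},x_{C_2})$. Then
$$\mathbb E_\omega\log q_{\omega,x}(x)=\mathbb E_\omega\sum_{c=1}^k\log\pi_{D_c}(x_{D_c}).$$

*Proof.* All logarithms below are finite because row $x$ is nonzero. For a mode $n$ and a color $c$, put $D=D_c\setminus\{n\}$ and
$$\phi_n=\mathbb E\log\pi_{D\cup\{n\}}\big(x_n\mid x_{\{n'\in D:\,t_{n'}<s\}}\big).$$
By symmetry, $\phi_n$ does not depend on $c$. The variable being averaged is independent of the color and time of $n$. Since the choice of $b$ in step 4 depends only on the color of $n$, we get $\mathbb E\log q^{(n)}(x_n)=\phi_n$.

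On the other hand, the chain rule in order of increasing time gives
$$\log\pi_{D_c}(x_{D_c})=\sum_{n\in D_c}\log\pi_{D_c}\big(x_n\mid x_{\{n'\in D_c:\,t_{n'}<t_n\}}\big).$$
Given that $n$ has color $c$, its term has mean $\phi_n$, because $t_n$ plays the role of $s$. After summing over $c$, each mode occurs exactly once. Both sides of the lemma therefore equal $\sum_n\phi_n$. □

To obtain (1), we test the tables against every distribution that could witness its failure. Call a probability distribution $\nu$ on rows *admissible* if $\nu\le(2/\eta)f^2$ pointwise for some unit vector $f\in\operatorname{range}(\mathbf X)$. In particular, an admissible $\nu$ satisfies $\nu\le\rho\ell$.

**Lemma 4 (Little information crosses any cut).** Let $\xi\sim\nu$ with $\nu$ admissible, and let $S,T$ be disjoint sets of modes. For every conditional distribution $g(x_S\mid x_T)$,
$$\mathbb E\,\frac{g(\xi_S\mid\xi_T)}{\pi_S(\xi_S)}\le\rho.$$
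Moreover, $\mathsf I(\xi_S;\xi_T)\le\log\rho$.

*Proof.* Let $p=f^2$. Summing (4) over the indices outside $S\cup T$ gives
$$\nu(x_S,x_T)\le\tfrac2\eta\,\ell_S(x_S)\,p(x_T)\le\rho\,\pi_S(x_S)\,p(x_T).$$
The expectation is thus at most $\rho\sum_{x_S,x_T}p(x_T)g(x_S\mid x_T)=\rho$.

For the second claim, non-negativity of relative entropy gives $\mathsf I(\xi_S;\xi_T)\le\mathbb E\log[\nu(\xi_S\mid\xi_T)/\pi_S(\xi_S)]$. Now apply Jensen's inequality and the first claim. □

Let $\xi\sim\nu$ be independent of $\omega$. A *coupling* is a rule $\kappa_\omega(z\mid x)$ for drawing a seed $\zeta=(\zeta_1,\zeta_2)$ given $\omega$ and $\xi=x$. Couplings are used only in the analysis. Call one *consistent* if, for every layout,
$$(\zeta_1,\xi_{P_1^c})\overset d=(\xi_{C_1},\xi_{P_1^c}),\qquad(\zeta_2,\xi_{P_1})\overset d=(\xi_{C_2},\xi_{P_1}).\tag{7}$$

**Lemma 5.** Let $\nu$ be admissible and the coupling consistent. With $q=q_{\omega,\zeta}$, put
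$$V_1=\frac{\prod_{n\in P_1}q^{(n)}(\xi_n)}{\pi_{P_1}(\xi_{P_1})},\qquad V_2=\frac{\prod_{n\notin P_1}q^{(n)}(\xi_n)}{\pi_{P_1^c}(\xi_{P_1^c})}.$$
Then $\mathbb EV_1\le\rho$, $\mathbb EV_2\le\rho$, and
$$\mathbb E\log q(\xi)=\mathbb E\sum_{c=1}^k\log\pi_{D_c}(\xi_{D_c}).\tag{8}$$

*Proof.* For a fixed layout, $V_1$ and its numerator depend only on $(\zeta_2,\xi_{P_1})$. Likewise $V_2$ and its numerator depend only on $(\zeta_1,\xi_{P_1^c})$. By (7), we may replace $\zeta_b$ by $\xi_{C_b}$ in each of these separately. Lemma 4 then gives the two bounds. Adding the expected logarithms of the two numerators gives $\mathbb E\log q(\xi)=\mathbb E\log q_{\omega,\xi}(\xi)$. Since $\xi$ is independent of $\omega$, Lemma 3 gives (8). □

**Lemma 6 (From couplings to covers).** Suppose that every admissible $\nu$ has a coupling under which, with probability at least $\theta$,
$$\Lambda q_{\omega,\zeta}(\xi)\ge\ell(\xi)\quad\text{and}\quad\kappa_\omega(\zeta\mid\xi)\le J\sigma_\omega(\zeta).$$
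Then any $M\ge(J/\theta)\log(\rho/\delta)$ independent runs of Algorithm 1 give a $(\Lambda,\eta)$-cover with probability at least $1-\delta$.

*Proof.* Let $G(x)$ be the probability that one run returns $q$ with $\Lambda q(x)\ge\ell(x)$. Bounding $\kappa_\omega$ by $J\sigma_\omega$ on the stated event gives
$$\theta\le J\sum_x\nu(x)G(x)\quad\text{for every admissible }\nu.\tag{9}$$
Let $\mathcal E_0=\{x:G(x)<\theta/J\}$. Suppose a unit $f\in\operatorname{range}(\mathbf X)$ had $\sum_{\mathcal E_0}f^2>\eta/2$. Then the normalized restriction of $f^2$ to $\mathcal E_0$ would be admissible and would violate (9). Hence $\sum_{\mathcal E_0}f^2\le\eta/2$ for all such $f$.

A row outside $\mathcal E_0$ is missed by all $M$ runs with probability at most $e^{-M\theta/J}\le\delta/\rho$. The expected total leverage of these missed rows is at most $R\delta/\rho=\delta\eta/2$. By Markov's inequality, their total leverage is at most $\eta/2$ with probability at least $1-\delta$. Since $f^2\le\ell$ for every unit $f\in\operatorname{range}(\mathbf X)$, (1) follows. □

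**Proof of Theorem 1.** Here $P_1=D_1$ and $P_1^c=D_2$. Fix an admissible $\nu$ and use the coupling
$$\kappa_\omega(z\mid x)=\nu(z_1\mid x_{D_2})\,\nu(z_2\mid x_{D_1}).$$
Each half of the seed is resampled given the opposite color class, so (7) holds.

*The tables predict $\xi$.* Put $Q=\log(V_1V_2)$. Equation (8) gives $\mathbb EQ=0$, and Cauchy–Schwarz gives $\mathbb Ee^{Q/2}\le\rho$. Let $\tau=\Pr[Q\ge-1]$, which is positive. Jensen's inequality on this event gives
$$0=\mathbb EQ\le-(1-\tau)+2\tau\log(\rho/\tau).$$
Using $\log(1/\tau)\le\log4-1+1/(4\tau)$, we obtain
$$1\le\tau\,(2\log\rho+2\log4-1)+\tfrac12\le2L\tau+\tfrac12.$$
So $\tau\ge1/(4L)$. When $Q\ge-1$, inequality (5) gives
$$\ell(\xi)\le R^2\pi_{D_1}(\xi_{D_1})\pi_{D_2}(\xi_{D_2})\le eR^2q_{\omega,\zeta}(\xi).$$

*The seed is not too rare.* We have
$$\frac{\kappa_\omega(\zeta\mid\xi)}{\sigma_\omega(\zeta)}=\frac{\nu(\zeta_1\mid\xi_{D_2})}{\pi_{C_1}(\zeta_1)}\cdot\frac{\nu(\zeta_2\mid\xi_{D_1})}{\pi_{C_2}(\zeta_2)}.$$
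By (7) and Lemma 4, each factor has mean at most $\rho$. The square root of the product therefore has mean at most $\rho$, and exceeds $8L\rho$ with probability at most $1/(8L)$.

Lemma 6 now applies with $\Lambda=eR^2$, $\theta=1/(8L)$ and $J=64L^2\rho^2$. □

The factor $\rho^2$ arises because the two halves of the seed are drawn separately, and each may have to guess the same information. The next proof makes them share it.

**Proof of Theorem 2.** Fix an admissible $\nu$. Abbreviate $\xi^b=\xi_{P_b}$, so that $\xi=(\xi^1,\xi^2,\xi^3)$. Laws and information quantities are taken for a fixed layout unless an average over $\omega$ is shown.

*Step 1: the coupling.* Given $\xi$, draw $\zeta_1$ from the conditional law of $\xi_{C_1}$ given $(\xi^2,\xi^3)$. This defines a joint law for $(\xi,\zeta_1)$. Given $(\xi,\zeta_1)$, draw $\zeta_2$ from the conditional law of $\xi_{C_2}$ given $(\xi^1,\xi^3,\zeta_1)$ under that joint law. Then
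$$(\zeta_1,\xi^2,\xi^3)\overset d=(\xi_{C_1},\xi^2,\xi^3),\qquad(\zeta_2,\xi^1,\xi^3,\zeta_1)\overset d=(\xi_{C_2},\xi^1,\xi^3,\zeta_1).\tag{10}$$
Thus the coupling is consistent. Since $C_2\subseteq P_2$, the two identities also give
$$(\zeta_1,\zeta_2,\xi^3)\overset d=(\zeta_1,\xi_{C_2},\xi^3)\overset d=(\xi_{C_1},\xi_{C_2},\xi^3).\tag{11}$$

*Step 2: the seed reveals little beyond $\xi^3$.* Put
$$a_1=\mathsf I(\xi_{C_1};\xi^2\mid\xi^3),\qquad a_2=\mathsf I(\xi_{C_2};\xi^1\mid\xi^3).$$
By construction, $\mathsf I(\zeta_1;\xi\mid\xi^3)=a_1$. By the construction of $\zeta_2$, (10) and the chain rule,
$$\begin{aligned}\mathsf I(\zeta_2;\xi\mid\zeta_1,\xi^3)&=\mathsf I(\xi_{C_2};\xi^1\mid\zeta_1,\xi^3)\le\mathsf I(\xi_{C_2};\xi^1,\zeta_1\mid\xi^3)\\&=a_2+\mathsf I(\xi_{C_2};\zeta_1\mid\xi^1,\xi^3)\le a_2+\mathsf I(\xi;\zeta_1\mid\xi^3).\end{aligned}$$
Hence $\mathsf I(\zeta;\xi\mid\xi^3)\le2a_1+a_2$.

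For $0\le j<3m$, let $\Delta_j$ be the entropy of $\xi$ on one color class conditional on $j$ other classes, averaged over $\omega$. By symmetry the choice of classes is immaterial, and $\Delta_j$ is nonincreasing in $j$. Each $P_b$ consists of $m$ classes and $C_b\subseteq D_b$, so
$$\mathbb E_\omega a_b\le\Delta_m-\Delta_{2m}\qquad(b=1,2).$$
By Lemma 4 and the chain rule,
$$\log\rho\ge\mathbb E_\omega\mathsf I(\xi^1;\xi^2,\xi^3)=\sum_{j=0}^{m-1}(\Delta_j-\Delta_{2m+j})\ge m(\Delta_m-\Delta_{2m}).$$
Therefore
$$\mathbb E_\omega\mathsf I(\zeta;\xi\mid\xi^3)\le3L/m.\tag{12}$$

*Step 3: the seed is not too rare.* From here on, probabilities and expectations include $\omega$. Write $\kappa_\omega(\zeta\mid\xi)/\sigma_\omega(\zeta)=J_1J_2$, where
$$J_1=\frac{\kappa_\omega(\zeta\mid\xi)}{\nu(\zeta\mid\xi^3)},\qquad J_2=\frac{\nu(\zeta\mid\xi^3)}{\pi_{C_1\cup C_2}(\zeta)}.$$
By (11), $\nu(\cdot\mid\xi^3)$ is the conditional law of $\zeta$ given $\xi^3$ and $\omega$. So $\mathbb E\log J_1$ is the left side of (12), and $\mathbb E[1/J_1]\le1$. Applying Fact 1 to $1/J_1$ gives $\mathbb E\log_+J_1\le3L/m+1$. By (11) and Lemma 4, $\mathbb EJ_2\le\rho$. Each of the events
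$$J_1\le e^4(e\rho)^{12/m},\qquad J_2\le4\rho$$
therefore has probability at least $3/4$.

*Step 4: the tables predict $\xi$.* Let $V_3=\pi_{P_1}(\xi_{P_1})\pi_{P_1^c}(\xi_{P_1^c})/\ell(\xi)$. Since $\nu\le\rho\ell$, we have $\mathbb EV_3\le\rho$. Put
$$V=V_1V_2V_3=q_{\omega,\zeta}(\xi)/\ell(\xi).$$
Lemma 5 and Fact 1 give $\mathbb E\log_+V\le3L$. Equations (8) and (5) give $\mathbb E\log V\ge-3m\log R$. Hence $\mathbb E\log_+(1/V)\le3(m+1)L$, and with probability at least $3/4$,
$$\ell(\xi)\le(e\rho)^{12(m+1)}q_{\omega,\zeta}(\xi).$$

The three events hold together with probability at least $1/4$. Apply Lemma 6 with $\theta=1/4$ and $J=4e^3(e\rho)^{1+12/m}$, noting that $16e^3<322$. □

#### 4.2.2 Concentration and Runtime Analysis: KRMS based regression

Let $q_1,\ldots,q_M$ be product distributions, and add $q_0=\prod_n\pi_{\{n\}}$, which is positive on every nonzero row. Put
$$\bar q=\frac1{M+1}\sum_{j=0}^Mq_j,\qquad Z=\Lambda(M+1).$$
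Call a nonzero row *regular* if $\ell(x)\le Z\bar q(x)$, and *exceptional* otherwise. Exceptional rows lie in the set $\mathcal E$ of Definition 2. Define the retention probability
$$h(x)=\begin{cases}\ell(x)/(Z\bar q(x)),&x\text{ regular},\\ \delta/(4B),&x\text{ exceptional},\\ 0,&\mathbf a(x)=0,\end{cases}$$
and give a retained row the weight $w(x)=1/(B\bar q(x)h(x))$.

**Algorithm 2: Khatri-Rao mixture sampling (KRMS)**

**Data:** Tables $q_0,\ldots,q_M$, parameters $\Lambda,B,\delta$, and access to the rows $\mathbf Y_x$ of $\mathbf Y$.

1. Draw two independent batches of $B$ rows. For each row, pick a uniform label $j\in\{0,\ldots,M\}$ and draw $x_n\sim q_j^{(n)}$ independently over $n$.
2. Retain each draw $x$ independently with probability $h(x)$.
3. Let $\mathbf W_0$ be the minimum-norm minimizer of $\sum w(x)\|\mathbf a(x)\mathbf W-\mathbf Y_x\|_2^2$, summed over the retained regular rows of the first batch.
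4. Summing over all retained rows of the second batch, set
$$\hat{\mathbf W}=\mathbf W_0+\mathbf G_{\langle N\rangle}^\dagger\sum w(x)\,\mathbf a(x)^{\mathrm T}\big(\mathbf Y_x-\mathbf a(x)\mathbf W_0\big).$$

**Result:** $\hat{\mathbf W}$.

**Theorem 7 (Unbiasedness and relative error).** Algorithm 2 always satisfies (3)(b). Let $\epsilon\in(0,1)$, let the tables be a fixed $(\Lambda,\epsilon/20)$-cover, and take
$$B=\big\lceil Z\max\{16\log(4R/\delta),\ 80/(\epsilon\delta)\}\big\rceil.$$
Then, for every $\mathbf Y$, (3)(a) holds with probability at least $1-\delta$. The expected number of rows of $\mathbf Y$ that are read is $O(R\log(R/\delta)+R/(\epsilon\delta))$. With the cover of Theorem 1, $B=\tilde O(R^4/(\epsilon^3\delta))$.

*Proof.* Every nonzero row has $\bar q(x)h(x)>0$. Hence
$$\mathbb E[\hat{\mathbf W}\mid\mathbf W_0]=\mathbf W_0+\mathbf X^\dagger(\mathbf Y-\mathbf X\mathbf W_0)=\mathbf W^*,$$
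because the columns of the minimum-norm solution $\mathbf W_0$ lie in the row space of $\mathbf X$. The expected number of rows read is at most $2BR/Z+\delta/4$.

Let $\mathbf U$ be an orthonormal basis of $\operatorname{range}(\mathbf X)$, with rows $\mathbf u_x^{\mathrm T}$, so that $\|\mathbf u_x\|_2^2=\ell(x)$. For a batch and a matrix $\mathbf F$ independent of it, define
$$\Phi(\mathbf F)=\sum_{\text{retained regular }x}\frac{Z}{B\ell(x)}\,\mathbf u_x\mathbf F_x.$$
The mean of $\Phi(\mathbf F)$ is $\mathbf U^{\mathrm T}\mathbf F$ minus the contribution of the exceptional rows. By (1), that contribution has norm at most $\sqrt{\epsilon/20}\,\|\mathbf F\|_F$. Independence of the draws gives
$$\mathbb E\|\Phi(\mathbf F)-\mathbb E\Phi(\mathbf F)\|_F^2\le(Z/B)\|\mathbf F\|_F^2.$$
By Chebyshev's inequality, with probability at least $1-\delta/4$,
$$\|\Phi(\mathbf F)-\mathbf U^{\mathrm T}\mathbf F\|_F^2\le\Big(\sqrt{4Z/(\delta B)}+\sqrt{\epsilon/20}\Big)^2\|\mathbf F\|_F^2\le\frac\epsilon5\|\mathbf F\|_F^2.\tag{13}$$

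In the first batch, $\mathbf H=\Phi(\mathbf U)$ has mean at least $\frac12\mathbf I$ and summands of norm at most $Z/B$. By Fact 2, $\mathbf H\succeq\frac14\mathbf I$ with probability at least $1-\delta/4$. Put $\mathbf F^*=\mathbf Y-\mathbf X\mathbf W^*$ and write $\mathbf X(\mathbf W_0-\mathbf W^*)=\mathbf U\mathbf V$. The normal equations say that $\mathbf H\mathbf V=\Phi(\mathbf F^*)$. Since $\mathbf U^{\mathrm T}\mathbf F^*=0$, (13) gives $\|\mathbf V\|_F^2\le\frac{16\epsilon}5\|\mathbf F^*\|_F^2$. So $\mathbf F_0=\mathbf Y-\mathbf X\mathbf W_0$ satisfies $\|\mathbf F_0\|_F^2\le5\|\mathbf F^*\|_F^2$.

With probability at least $1-\delta/4$, the second batch retains no exceptional row. In that case, with $\Phi$ now taken over the second batch,
$$\mathbf X(\hat{\mathbf W}-\mathbf W^*)=\mathbf U\big(\Phi(\mathbf F_0)-\mathbf U^{\mathrm T}\mathbf F_0\big).$$
By (13), its squared norm is at most $\epsilon\|\mathbf F^*\|_F^2$. Pythagoras' theorem and a union bound over the four failure events give (3)(a).

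Finally, Theorem 1 gives $Z=\tilde O(R^4/\epsilon^2)$. □

**Remark 1 (Model averaging).** Take a $(\Lambda,\eta)$-cover, fix $\mathbf W_0$, and let $\bar{\mathbf W}$ be the average of $T$ independent outputs of step 4. The exceptional rows contribute a term whose expected norm is at most $\sum_{x\in\mathcal E}\sqrt{\ell(x)}\,\|(\mathbf F_0)_x\|_2\le\sqrt{R\eta}\,\|\mathbf F_0\|_F$. Therefore
$$\mathbb E\|\mathbf X(\bar{\mathbf W}-\mathbf W^*)\|_F\le\Big(\sqrt{Z/(TB)}+2\sqrt{R\eta}\Big)\|\mathbf F_0\|_F.$$
By unbiasedness, $\bar{\mathbf W}\to\mathbf W^*$ as $T\to\infty$. We do not prove an order-independent bound on the second moment, since exceptional rows can have large weights.

**Theorem 8 (Runtime complexity).** In exact arithmetic, $M$ runs of Algorithm 1 cost $O(MN(IR^2+R^3))$ operations. In Algorithm 2, drawing a row then costs $O(1)$ per mode, and computing its retention probability and weight costs $O(NM+NR+R^2)$.

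*Proof.* The factor Gram matrices cost $O(NIR^2)$. By (6), a seed can be drawn one index at a time, using at most two pseudo-inverses and $O(IR^2)$ operations per mode. The quantities $\mathbf a(z_b)$, $\mathbf G_{D_b}$ and $\mathbf G_{D_b\setminus C_b}$ are shared by all modes. Given them, each table costs one pseudo-inverse and $I$ quadratic forms. The alias method (Walker, 1977) gives constant time per lookup. Finally, $\bar q(x)$ costs $O(NM)$ and $\ell(x)$ costs $O(NR+R^2)$. □

## 5 KRMS based CP Decomposition

### 5.1 Algorithm for CP decomposition

**Algorithm 3: CP-KRMS**

**Data:** A tensor $\mathcal T$ of order $N$, initial factors, and $\epsilon,\delta\in(0,1)$.

Repeat the following for $n=1,\ldots,N$ until a stopping rule is met.

1. Build the tables of Theorem 1 for $\mathbf A_{\ne n}$, with $\eta=\epsilon/20$ and failure probability $\delta/2$.
2. Run Algorithm 2 on $(\mathbf A_{\ne n},\mathbf T_{(n)}^{\mathrm T})$, with the parameters of Theorem 7 for failure probability $\delta/2$.
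3. Set $\mathbf A^{(n)}=\hat{\mathbf W}^{\mathrm T}$.

If $\mathbf A_{\ne n}=0$, the update is zero and no sampling is needed.

### 5.2 Accuracy and Runtime Complexity of CP-KRMS

**Theorem 9.** Conditionally on the current factors, each update of Algorithm 3 is an unbiased estimate of the minimum-norm ALS update. With probability at least $1-\delta$, its objective (2) is within a factor $1+\epsilon$ of the minimum. For constant $\delta$, an update draws $\tilde O(R^4/\epsilon^3)$ index tuples and reads $\tilde O(R/\epsilon)$ fibers in expectation. One sweep over the modes has expected cost
$$\tilde O\big(N^2IR^4/\epsilon^2+N^2R^6/\epsilon^5\big).$$

*Proof.* Apply Theorems 1 and 7 to the $N-1$ factors of $\mathbf A_{\ne n}$. Unbiasedness holds whether or not the tables form a cover. For the cost, substitute $M=\tilde O(R^2/\epsilon^2)$ and $B=\tilde O(R^4/\epsilon^3)$ in Theorem 8. Solving on the retained fibers adds $\tilde O(R^2(R+I)/\epsilon)$ in expectation. There are $N$ updates in a sweep. □

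## 6 Lower Bounds

The next theorem shows that the number of tables in Theorem 2 is nearly optimal.

**Theorem 10.** Let every factor be the $R\times R$ identity matrix, and fix any $M$ product distributions.

1. If they form a $(\Lambda,\eta)$-cover with $\eta<1$, then $\Lambda\ge(R/M)^N$.
2. Fix any mixture of them. Suppose an estimator sees the response only at $B$ rows drawn from this mixture, and satisfies (3)(a) with probability at least $3/4$ for every response. Then $B\ge\frac12(R/M)^N$, whatever the value of $\epsilon$.

*Proof.* The nonzero rows of $\mathbf X$ are $x^r=(r,\ldots,r)$ for $r\in\langle R\rangle$, and the indicator vector $\mathbf e_r$ of each lies in $\operatorname{range}(\mathbf X)$. By Hölder's inequality, every product distribution satisfies $\sum_rq(x^r)^{1/N}\le1$. Hence $\sum_r\max_jq_j(x^r)^{1/N}\le M$, and some $r$ has
$$\max_jq_j(x^r)\le(M/R)^N.$$
This row has leverage $1$, and (1) applied to $\mathbf e_r$ shows that it is not in $\mathcal E$. This proves part 1.

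For part 2, consider the responses $\pm\mathbf e_r$. Both have optimal loss zero, so the estimator must fit them exactly. They are indistinguishable unless $x^r$ is drawn. The two success probabilities therefore sum to at most $1+B(M/R)^N$, and this sum is at least $3/2$. □

Thus, at constant $\eta$, the least number of tables that permits a bound independent of $N$ lies between $R$ and $O(R\log R)$.

**Remark 2 (Tensor trains).** Anonymous suggests extending KRVS to tensor trains. Theorem 1 has no analogue there. For even $N$, take the single column
$$f(x)=2^{-N/4}\prod_{i=1}^{N/2}\mathbb 1[x_{2i-1}=x_{2i}],\qquad x\in\{0,1\}^N,$$
whose tensor train ranks are at most $2$. It has $2^{N/2}$ nonzero rows, each of leverage $2^{-N/2}$. By Cauchy–Schwarz, $\sum\sqrt{q(x)}\le1$ over these rows for every product distribution $q$. So one distribution covers at most $\sqrt\Lambda\,2^{N/4}$ of them, and any $(\Lambda,\frac12)$-cover has $M\sqrt\Lambda\ge2^{N/4-1}$. The Khatri-Rao case differs because its rank is at most $R$ across every split of the modes, including a random one.

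## 7 Conclusion

This work showed that the $R^N$ sample size of implicit sampling comes from using too few product distributions. A mixture of $\tilde O(R^2)$ of them dominates almost all of the leverage of any Khatri-Rao product, and gives unbiased regression and ALS updates from $\tilde O(R^4)$ draws at constant accuracy. The transition from exponential to order-independent sample size occurs between $R$ and $O(R\log R)$ components.

Two questions remain open. The first is whether the exceptional rows can be eliminated while $M$ and $\Lambda$ stay polynomial in $R$, which would give an unbiased implicit estimator with order-independent variance. The second is whether the number of draws can be reduced from $\tilde O(R^4)$ to nearly linear in $R$.

## References

Anonymous. Scalable and accurate CP decomposition using Khatri-Rao volume sampling. Manuscript under double-blind review.

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56(3), 2020.

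A. R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. *NeurIPS*, 2023.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

D. Cheng, R. Peng, Y. Liu, and I. Perros. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NeurIPS*, 2016.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23(167), 2022.

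R. Eldan and R. Gross. Decomposition of mean-field Gibbs distributions into product measures. *Electronic Journal of Probability*, 23, 2018.

T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2), 1978.

T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51(3), 2009.

B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 43(3), 2022.

O. A. Malik. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.

G. Migliorati and F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. *Journal of Approximation Theory*, 275, 2022.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

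A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3(3), 1977.

D. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4), 1998.
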